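# TWO-SAMPLE TESTING OF COVARIANCE SUPER-DIAGONALS WITHOUT WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tests that compare two $p\times p$ covariance matrices along their super-diagonals have been justified for weakly dependent variables. This paper determines what can be detected when the correlations are arbitrary and unknown. We assume bounded variances and a variance bound for quadratic forms; the latter holds for Gaussian data and for the usual linear model with four moments. Let the sample sizes $n_1\ge n_2$ exceed a constant, with $\log p\le n_1$. Among differences that have a fixed share of their squared Frobenius norm on the $q$-th super-diagonal, the smallest detectable squared norm is of exact order
$$\frac{\sqrt{p-q}}{n_2}+\frac{p-q}{n_1n_2}.$$
The first term is the rate for independent variables, so arbitrary dependence costs only a constant factor if and only if $n_1^2\gtrsim p-q$. The rate is attained in polynomial time by a test that uses the other super-diagonals to cancel noise. We also find the exact worst-case rate for any number of prescribed super-diagonals. For a super-diagonal at an unknown position, we find the exact rate when $n_1^2\ge p\log p$ and $n_2\ge C\log p$.

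**Key words and phrases:** Arbitrary dependence, high-dimensional test, minimax separation, super-diagonal, two-sample covariance test.

## 1. Introduction

High-dimensional measurements such as mass spectra and expression profiles are often strongly correlated, because a few sources of variation act on many variables at once. Much of the theory of high-dimensional testing excludes this through mixing or eigenvalue conditions. For inference on means, dependence can be adjusted for (Fan, Han and Gu (2012)) and can even help (Hall and Jin (2010); Kotekal and Gao (2021)). The matter is more delicate for covariances, where the matrix that creates the dependence is also the object being tested.

Consider independent samples of sizes $n_1\ge n_2$ from two $p$-dimensional populations with covariance matrices $\Sigma_1$ and $\Sigma_2$, and the hypotheses
$$H_0:\Sigma_1=\Sigma_2\quad\text{vs.}\quad H_1:\Sigma_1\ne\Sigma_2. \tag{1.1}$$
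Write $\Delta=\Sigma_1-\Sigma_2=(\delta_{ij})$. Li and Chen (2012) based a test on an unbiased estimator of $\|\Delta\|_F^2$. He and Chen (2018) proposed to examine instead the quantities $S_q=\sum_j\delta_{j,j+q}^2$, one super-diagonal at a time. For $n_1\asymp n_2\asymp n$ and $q=o(p)$, this lowers the noise level from $p/n$ to $\sqrt p/n$, provided the components are $\alpha$-mixing.

Without such a condition the gain disappears. For Gaussian data with unit variances and all correlations equal to $1/2$, any two of the products $X_jX_{j+q}$ have covariance at least $1/2$. The noise level in equation (3.1) of He and Chen (2018) is then of order $p/n$ again. Is this loss a property of the statistic, or of the problem?

Earlier results do not answer the question.

- The minimax results of Cai and Ma (2013) and Butucea and Zgheib (2016) concern a known identity null.
- The thresholding test of Chen, Guo and Qiu (2019) assumes mixing in some order of the variables.
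- Chang et al. (2017) calibrate a maximum-type test under general dependence. Their power guarantee needs an entry of $\Delta$ of order $(\log p/n)^{1/2}$.
- Zhang, Wang and Zhu (2023) and Wang (2026) approximate the null law of Frobenius-type statistics under general spectra. This addresses the size and leaves the variance unchanged.
- Shu and Zhu (2026) transform both samples before testing. Their result for an estimated transformation requires $p^2/n\to0$.

We show that most of the loss is avoidable, and identify the part that is not. Suppose that the variances are bounded, a standard fourth-moment condition holds, and $\log p\le n$. For differences concentrated on one super-diagonal with $q\le p/2$, the minimax separation for $S_q$ over all correlation structures is
$$\sqrt p/n+p/n^2 .$$
This improves on $p/n$ by the factor $\min(n,\sqrt p)$. Once $n\ge\sqrt p$, the rate for independent variables is available under every correlation structure, although $\Sigma_1$ may be impossible to estimate in operator norm. For smaller $n$, no test can avoid the second term.

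The construction rests on the following observation. A statistic that estimates $\sum_{i,j}w_{ij}\delta_{ij}^2$ has null variance at most of order $n^{-2}\operatorname{tr}(wWwW)$, where $W=(\sigma_{ij}^2)$. Weights placed off the target super-diagonal can reduce this variance without much changing the mean. The matrix $W$ is the covariance of the coordinatewise product of two independent observations, and $n$ observations supply about $n^2$ such products. After a first filter has cut the spectrum of $\Sigma_1$ down to order $1+p/n$, these products estimate $W$ accurately enough to choose the weights.

Section 2 gives the assumptions and constructs the test. Section 3 states its size, power and optimality. All proofs are in the Supplementary Materials that follow.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\preceq$ for the positive semidefinite order. Throughout, $p\ge4$. Let $X_i$ be a centered observation from population $i$. We use two assumptions.

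**(C1)** For a known $K\ge2$ and every symmetric $A$, $\operatorname{Var}(X_i^\top AX_i)\le K\operatorname{tr}(A\Sigma_iA\Sigma_i)$, $i=1,2$.

**(C2)** The diagonal entries of $\Sigma_1$ and $\Sigma_2$ are at most $1$.

Gaussian vectors satisfy (C1) with $K=2$. The condition also holds when $X_i=\Gamma_iZ$, where $\Gamma_i$ is arbitrary and $Z$ has independent standardized components with bounded fourth moments. It is enough that the moments of $Z$ factorize up to order four, so (C1) is weaker than assumption (C4) of He and Chen (2018). Neither condition restricts the correlations, and eigenvalues may lie anywhere in $[0,p]$.

We take the means to be zero. Unknown means are removed by replacing disjoint pairs of observations with their differences divided by $\sqrt2$. This halves the sample sizes and preserves (C1), since $K/2+1\le K$. Accordingly, a sample covariance matrix below is an average of outer products.

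One construction covers all our cases. Partition the coordinates into $N$ blocks of size at most $k$, and let $A_{bc}$ denote the $(b,c)$ block of a $p\times p$ matrix $A$. For an $N\times N$ matrix $w$, let $w\odot A$ have blocks $w_{bc}A_{bc}$. Let $M$ be a symmetric $N\times N$ zero-one matrix with at most $s$ ones in each row, where $1\le s\le N$. The target is
$$S_M=\|M\odot\Delta\|_F^2 .$$
Let $\Lambda\in[1,k]$ satisfy
$$\max_b\|(\Sigma_1)_{bb}\|\le\Lambda. \tag{2.1}$$
Under (C2) one may always take $\Lambda=k$. For the $q$-th super-diagonal, take $k=\Lambda=1$, $N=p$, $s=2$ and $M_{ij}=\mathrm I(|i-j|=q)$.

From now on, put $m=\lfloor n_1/5\rfloor$ and $n=\lfloor n_2/5\rfloor$, with $n_2\ge5$. Form five disjoint batches. Each of the first three has $m$ observations from the first sample. Each of the last two has $n$ observations from each sample. For a constant $a\ge1$, set
$$\lambda=a\Big(s\Lambda+\frac{Nk}{m}\Big),\qquad \kappa=a^3s\Lambda k .$$

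*Step 1: filter the observations.* Let $\hat\Sigma$ be the sample covariance matrix of batch 1, and let $B=\lambda(\lambda I+\hat\Sigma)^{-1}$. Define a block diagonal projection $D$ as follows. If $\operatorname{tr}\hat\Sigma_{bb}>ak$, then $D_{bb}=0$. Otherwise $D_{bb}$ projects onto the eigenvectors of $\hat\Sigma_{bb}$ with eigenvalues at most $a\Lambda$. Multiply every observation in batches 2 to 5 by $F=DB$.

*Step 2: filter the weights.* Let $U$ and $V$ be the sample covariance matrices of the filtered batches 2 and 3. Define
$$\hat W=(\langle U_{bc},V_{bc}\rangle)_{b,c},\qquad L=\kappa(\kappa I+\hat W)^{-1},\qquad w=LML .$$
The matrix $\hat W$ is positive semidefinite. Indeed, it is the average of $gg^\top$, with $g=(u_b^\top v_b)_{b\le N}$, over the $m^2$ pairs $(u,v)$ from the two batches.

*Step 3: test.* Let $\hat\Delta$ be the difference of the two sample covariance matrices in the filtered batch 4, and put $\hat A=w\odot\hat\Delta$. Write the filtered batch 5 as pairs $(x_t,y_t)$, $t\le n$, with $x_t$ from the first sample. Define
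$$\xi_t=x_t^\top\hat Ax_t-y_t^\top\hat Ay_t,\qquad \zeta_t=x_t^\top\hat Ay_t,$$
$$\hat V=\Big(\sum_t\xi_t^2\Big)^{1/2}+8\Big(K\sum_t\zeta_t^2\Big)^{1/2},\qquad R=\frac{\sum_t\xi_t}{\hat V}, \tag{2.2}$$
with $0/0=0$. We reject $H_0$ for large $R$. The computation takes $O(p^3+n_1p^2)$ operations.

When $F$ and $L$ are identities, the numerator of (2.2) is a split-sample version of the statistic of He and Chen (2018). Ridge filters like $B$ are familiar from mean testing (Chen et al. (2011)). Splitting and then studentizing a quadratic statistic follows Kim and Ramdas (2024). The new element is Step 2 and its combination with Step 1.

## 3. Main Results

We first describe the effect of the two filters. Let
$$\Psi=F\Sigma_1F^\top,\qquad\tilde\Delta=F\Delta F^\top,\qquad W=(\|\Psi_{bc}\|_F^2)_{b,c}.$$

**Proposition 1.** *Assume (C1), (C2) and (2.1). With probability at least $1-16\{(K+1)/a\}^{1/2}$,*
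$$\|\Psi\|\le\lambda,\qquad\max_b\|\Psi_{bb}\|\le6a\Lambda,\qquad\max_b\operatorname{tr}\Psi_{bb}\le6ak. \tag{3.1}$$
*If $S_M\ge\theta\|\Delta\|_F^2$ for some $\theta\in(0,1]$, then $\|M\odot\tilde\Delta\|_F^2\ge S_M/4$ with probability at least $1-10(a\theta)^{-1/2}$.*

**Proposition 2.** *Assume (C1), and condition on a first batch for which (3.1) holds. Let $e_c$ be the $c$-th unit vector. For all $b,c$, and with $C$ depending only on $K$ and $a$,*
$$\mathrm E(w_{bc}-M_{bc})^2\le\{108(K+1)/a\}^2,\qquad \mathrm E\|MLe_c\|^4\le Cs^2, \tag{3.2}$$
$$\mathrm E\|LWL\|_F^2\le C\Lambda^2k^2\Big(sN+\frac{N^2}{m^2}\Big). \tag{3.3}$$

Thus each weight stays near its original value, while the variance is controlled by (3.3). The size of the test needs no condition on the common covariance matrix.

**Theorem 1.** *Under (C1) and $H_0$, for every choice of the partition, $M$, $\Lambda$ and $a$, and every $x\ge1$,*
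$$\Pr(R>x)\le2e^{-x^2/2}+\exp\Big\{-\frac{n}{8(K+1)^2}\Big\}.$$

**Theorem 2.** *Let $\theta\in(0,1]$ and $\varepsilon\in(0,1)$. There are constants $a$ and $C_0$, depending only on $K,\theta,\varepsilon$, with the following property. Assume (C1), (C2) and (2.1), and let $x\ge1$ and $n_2\ge C_0x^2$. If $S_M\ge\theta\|\Delta\|_F^2$ and*
$$S_M\ge C_0\,\frac{s\Lambda}{n_2}\Big\{xk\sqrt{sN}+x^2\Big(s\Lambda+\frac{Nk}{n_1}\Big)\Big\}, \tag{3.4}$$
*then $\Pr(R>x)\ge1-\varepsilon$.*

These theorems place no restriction on $p$ relative to the sample sizes. They apply to any pattern $M$, including neighborhoods in a lattice or a network.

We next show that the resulting rates are optimal. Fix $K\ge2$, $\theta\in(0,1]$ and $\alpha\in(0,1/2)$. For a set of lags $\mathcal Q\subseteq\{0,\dots,p-1\}$, put
$$S(\mathcal Q)=\sum_{|i-j|\in\mathcal Q}\delta_{ij}^2 .$$
The *minimax separation* $\rho^*(\mathcal Q)$ is the infimum of those $\rho$ for which some test has both of the following properties, over all populations satisfying (C1) and (C2):

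- its size is at most $\alpha$;
- its power is at least $1-\alpha$ whenever $S(\mathcal Q)\ge\max(\rho,\theta\|\Delta\|_F^2)$.

Taking $\theta=1$ means that the matrices differ only at lags in $\mathcal Q$.

For the band $\mathcal Q=\{0,\dots,k-1\}$ we also record the effect of local dependence. Let $\rho^*(k,\Lambda)$ be the minimax separation when, in addition, every $k$ consecutive variables have a covariance matrix of norm at most $\Lambda$ in each population. This is no restriction when $\Lambda=k$.

**Theorem 3.** *There is $n_0=n_0(K,\theta,\alpha)$ such that the following hold for $n_1\ge n_2\ge n_0$ and $\log p\le n_1$, with constants depending only on $K,\theta,\alpha$.*

(i) *For every $0\le q\le p-1$,*
$$\rho^*(\{q\})\asymp\frac{\sqrt{p-q}}{n_2}+\frac{p-q}{n_1n_2}.$$

(ii) *For $1\le\Lambda\le k\le p$ with $k\le\Lambda n_1$,*
$$\rho^*(k,\Lambda)\asymp\Lambda\Big(\frac{\sqrt{pk}}{n_2}+\frac p{n_1n_2}\Big).$$

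(iii) *For every $1\le s\le p$,*
$$\max_{|\mathcal Q|=s}\rho^*(\mathcal Q)\asymp\frac{s^{3/2}\sqrt p}{n_2}+\frac{sp}{n_1n_2}.$$

*The upper bounds are attained by (2.2), and they need neither $\log p\le n_1$ nor $k\le\Lambda n_1$. The lower bounds hold for Gaussian populations with known means.*

The first term in (i) is necessary even when $\Sigma_1=I/2$ is known. Conversely, if $\Sigma_1$ is any known matrix satisfying (C2), one can simulate an arbitrarily large first sample, and the second term vanishes. The second term is therefore the price of not knowing the dependence.

That price has a simple source. Many weak factors shared by the variables look, across variables, like a random covariance between the subjects; Efron (2009) described this effect for microarrays. We show that this random covariance conceals a shift of order $(n_1n_2)^{-1/2}$ in a fixed fraction of the entries of a super-diagonal.

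He and Chen (2018) deduce from their mixing condition that $S_q/(p-q)$ decays polynomially. We can impose this decay on the difference alone and leave the correlations within each population free.

**Corollary 1.** *Let $\beta>1$. Consider populations satisfying (C1), (C2) and $S_q\le(p-q)q^{-\beta}$ for all $q\ge1$. If $n_0(K,1/2,\alpha)\le n_2\le p^\beta$ and $\log p\le n_1$, then the minimax separation for $\|\Delta\|_F^2/p$ in (1.1) is of order*
$$(n_2\sqrt p)^{-2(\beta-1)/(2\beta+1)}+(n_1n_2)^{-(\beta-1)/\beta},$$
*with constants depending only on $K,\alpha,\beta$.*

We now let the position of the differing super-diagonals be unknown. Let $R_q$ be the statistic (2.2) for lag $q$. The filters $F$ and $L$ are the same for all $q$. Reject $H_0$ if
$$\max_{0\le q<p}R_q>\{2\log(4p/\alpha)\}^{1/2}. \tag{3.5}$$
Define $\rho^*_{\rm u}$ as $\rho^*(\mathcal Q)$, with $\max_qS(\{q\})$ in place of $S(\mathcal Q)$. The alternatives then include all sufficiently large differences supported on at most $1/\theta$ unknown lags.

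**Theorem 4.** *There are $c,C>0$, depending only on $K,\theta,\alpha$, such that for $n_1\ge n_2\ge C\log p$,*
$$c\Big(\frac{\sqrt{p\log p}}{n_2}+\frac p{n_1n_2}\Big)\le\rho^*_{\rm u}\le C\Big(\frac{\sqrt{p\log p}}{n_2}+\frac{p\log p}{n_1n_2}\Big).$$
*The upper bound is attained by (3.5). In particular, $\rho^*_{\rm u}\asymp\sqrt{p\log p}/n_2$ if also $n_1^2\ge p\log p$.*

For smaller $n_1$, a gap of at most a factor $\log p$ remains. Rule (3.5) is a test of the global hypothesis (1.1). We do not claim that it identifies the lags that differ, and we have not optimized its constants.

Finally, neither (C1) nor the concentration of $\Delta$ on the target can be dropped.

**Proposition 3.** *For every $q$, $\rho^*(\{q\})\ge c(\alpha)(p-q)/n_2$ in each of the following cases:*

(i) *(C1) is omitted, even if $\Sigma_1=I/2$ and both populations are mixtures of two centered Gaussian laws;*

(ii) *$\theta=0$, even if both populations are Gaussian.*

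## Supplementary Materials

### S1. Consequences of (C1)

Condition (C1) is preserved by linear maps. Let $u$ be centered and satisfy it, with covariance $\Psi$. Symmetrizing a matrix does not increase its Frobenius norm. Hence, for every square $A$,
$$\operatorname{Var}(u^\top Au)\le K\operatorname{tr}(A\Psi A^\top\Psi),\quad\text{that is,}\quad\operatorname{Cov}(u\otimes u)\preceq K\,\Psi\otimes\Psi. \tag{S.1}$$
For $A\succeq0$ this gives $\mathrm E(u^\top Au)^2\le(K+1)\{\operatorname{tr}(A\Psi)\}^2$. If $v$ is centered, independent of $u$ and also satisfies (C1), applying this bound first to $u$ and then to $v$ yields
$$\mathrm E(u^\top Av)^4\le(K+1)^2\{\mathrm E(u^\top Av)^2\}^2 \tag{S.2}$$
for every $A$. We also use that, for symmetric $A$, the trace $\operatorname{tr}(APAQ)$ is increasing in each of $P\succeq0$ and $Q\succeq0$.

### S2. Proof of Proposition 1

Write $\Sigma=\Sigma_1$. We first show that
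$$\Sigma\preceq2\hat\Sigma+\lambda I \tag{S.3}$$
with the stated probability. The truncation argument is of the kind used by Koltchinskii and Mendelson (2015).

Let $\phi(t)=\min(t^2,K+1)$. This function is $2\sqrt{K+1}$-Lipschitz, and $t^2-\phi(t)\le t^4/\{4(K+1)\}$. So $\mathrm E\phi(v^\top X_1)\ge3/4$ whenever $v^\top\Sigma v=1$.

Let $Z\ge0$ be the supremum, over $\|v\|^2\le1/\lambda$, of $\mathrm E\phi(v^\top X_1)$ minus the corresponding average over batch 1. Symmetrization and the Rademacher contraction inequality give
$$\mathrm EZ\le4\sqrt{K+1}\Big(\frac{\operatorname{tr}\Sigma}{m\lambda}\Big)^{1/2}\le4\Big(\frac{K+1}a\Big)^{1/2},$$
because $\operatorname{tr}\Sigma\le Nk$. By Markov's inequality, $Z\le1/4$ with the stated probability. On that event, every $v$ with $v^\top\Sigma v=1$ has either $\lambda\|v\|^2>1$ or $v^\top\hat\Sigma v\ge1/2$. This proves (S.3).

The matrix $B$ commutes with $\hat\Sigma$. Comparing eigenvalues, (S.3) gives
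$$B\Sigma B\preceq B(2\hat\Sigma+\lambda I)B\preceq\lambda I,$$
$$B\Sigma B\preceq2\Sigma+2(I-B)\Sigma(I-B)\preceq2\Sigma+4\hat\Sigma .$$
Multiplying by $D$ on both sides and using its definition proves (3.1).

For the second claim we may assume $S_M>0$. Put $A=M\odot\Delta$. Each column of $A$ is supported on at most $s$ blocks, so $\operatorname{tr}(A\Sigma A)\le s\Lambda S_M$. Since $(I-B)^2\preceq\hat\Sigma/\lambda$, we get $\mathrm E\|(I-B)A\|_F^2\le S_M/a$. Also,
$$I-D_{bb}\preceq\frac{\hat\Sigma_{bb}}{a\Lambda}+\frac{\operatorname{tr}\hat\Sigma_{bb}}{ak}I,$$
so $\mathrm E\|(I-D)A\|_F^2\le2S_M/a$.

Now $\|F\|\le1$ and $I-F^\top=(I-B)+B(I-D)$. Therefore
$$\mathrm E\|F^\top AF-A\|_F\le2\,\mathrm E\|(I-F^\top)A\|_F\le5(S_M/a)^{1/2}.$$
With probability at least $1-10(a\theta)^{-1/2}$, the norm on the left is at most $(\theta S_M)^{1/2}/2$. In that case
$$\langle A,M\odot\tilde\Delta\rangle=\langle F^\top AF,\Delta\rangle\ge S_M-\tfrac12(\theta S_M)^{1/2}\|\Delta\|_F\ge S_M/2 .$$
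The Cauchy–Schwarz inequality completes the proof. ∎

### S3. Proof of Proposition 2

Implied constants depend only on $K$ and $a$. We have $\mathrm E\hat W=W\succeq0$. By (3.1),
$$W_*:=\max_{b,c}W_{bc}=\max_bW_{bb}\le36a^2\Lambda k,\qquad sW_*/\kappa\le36/a .$$
Since $\hat W_{bb}$ is an average of variables $(u_b^\top v_b)^2$, (S.2) gives $\|\hat W_{bb}\|_{L^2}\le(K+1)W_*$.

Let $P=I-L$. Then $P^2\preceq P\preceq\hat W/\kappa$, so
$$|P_{bc}|\le(P_{bb}P_{cc})^{1/2},\qquad\|Pe_c\|^2\le P_{cc},\qquad s\|P_{cc}\|_{L^2}\le36(K+1)/a .$$
Write $w-M=-PM-MP+PMP$. An entry of $PM$ or $MP$ is a sum of at most $s$ entries of $P$. Since $\|M\|\le s$, we also have $|(PMP)_{bc}|\le s(P_{bb}P_{cc})^{1/2}$. This proves the first bound in (3.2). The second follows from $\|MLe_c\|^2\le2s+2s^2P_{cc}$.

For (3.3), let $u$ be a filtered observation from the first sample, and let $\Omega_{bc}=\operatorname{Cov}(u_b\otimes u_c)$. By (S.1), $\Omega_{bc}\preceq K\Psi_{bb}\otimes\Psi_{cc}$. The independence of $U$ and $V$ gives
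$$\operatorname{Var}(\hat W_{bc})=\frac2m\operatorname{Var}(u_b^\top\Psi_{bc}u_c)+\frac{\operatorname{tr}(\Omega_{bc}^2)}{m^2}\le\frac{2K(6a\Lambda)^2}m\|\Psi_{bc}\|_F^2+\frac{K^2W_*^2}{m^2}.$$
The first filter ensures that $\|\Psi\|_F^2\le\lambda\operatorname{tr}\Psi\lesssim\lambda Nk$. Summing over $b,c$ and using $\Lambda\le k$,
$$\mathrm E\|\hat W-W\|_F^2\lesssim\frac{\Lambda^2\lambda Nk}m+\frac{\Lambda^2k^2N^2}{m^2}\lesssim\Lambda^2k^2\Big(sN+\frac{N^2}{m^2}\Big).$$
Moreover, $\|L\hat WL\|\le\kappa$, so
$$\mathrm E\|L\hat WL\|_F^2\le\kappa\operatorname{tr}W\lesssim\Lambda^2k^2sN.$$
Since $\|LWL\|_F\le\|L\hat WL\|_F+\|\hat W-W\|_F$, (3.3) follows. ∎

### S4. Proof of Theorem 1

Condition on batches 1 to 4, and let $\tau^2=\operatorname{tr}(\hat A\Psi\hat A\Psi)$. Under $H_0$, the $\xi_t$ are i.i.d. with mean zero and variance at most $2K\tau^2$, and $\mathrm E\zeta_t^2=\tau^2$. If $\tau=0$ then $R=0$, so assume $\tau>0$. Put $h^2=2Kn\tau^2$.

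We use a standard symmetrization for self-normalized sums; see de la Peña, Lai and Shao (2009, Chapter 2). Let $\xi'$ be an independent copy of the vector $\xi=(\xi_t)$. By Markov's inequality, with probability at least $1/2$ both $|\sum_t\xi_t'|\le2h$ and $\|\xi'\|\le2h$. If these hold and $\sum_t\xi_t>x(\|\xi\|+4h)$, then
$$\sum_t(\xi_t-\xi_t')>x\|\xi-\xi'\| .$$
The differences are independent and symmetric. Hoeffding's inequality, applied given their absolute values, bounds the probability of the last event by $e^{-x^2/2}$. Hence
$$\Pr\Big\{\sum_t\xi_t>x(\|\xi\|+4h)\Big\}\le2e^{-x^2/2}.$$

For i.i.d. variables $Y_t\ge0$, the inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, and Chernoff's method give
$$\Pr\Big(\sum_tY_t<\frac{n\mathrm EY_1}2\Big)\le\exp\Big\{-\frac{n(\mathrm EY_1)^2}{8\mathrm EY_1^2}\Big\}.$$
Take $Y_t=\zeta_t^2$ and use (S.2). Outside an event of probability at most $\exp[-n/\{8(K+1)^2\}]$, we have $4h\le8(K\sum_t\zeta_t^2)^{1/2}$. The theorem follows. ∎

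### S5. Proof of Theorem 2

Put $d=\|\Delta\|_F$, so that $\|\tilde\Delta\|_F\le d$ and $d^2\le S_M/\theta$. Define
$$A=w\odot\tilde\Delta,\qquad\mu=\langle A,\tilde\Delta\rangle=\sum_{b,c}w_{bc}\|\tilde\Delta_{bc}\|_F^2 .$$
Given batches 1 to 3, $\hat A$ has mean $A$, and $\bar\xi=n^{-1}\sum_t\xi_t$ has mean $\mu$. Below, $\mathrm E_1$ denotes expectation given a first batch that satisfies (3.1).

*The mean.* By (3.2) and Minkowski's inequality,
$$\big\{\mathrm E_1(\mu-\|M\odot\tilde\Delta\|_F^2)^2\big\}^{1/2}\le108(K+1)d^2/a. \tag{S.4}$$
By Proposition 1 and Markov's inequality, we can fix $a=a(K,\theta,\varepsilon)$ so that (3.1) and $\mu\ge S_M/8$ both hold with probability at least $1-\varepsilon/2$. From here on, implied constants depend on $K,\theta,\varepsilon$ but not on $C_0$.

*Reduction to two traces.* Let $H=(\tilde\Delta^2)^{1/2}$ and $G=\Psi+H$. Both filtered covariance matrices, $\Psi$ and $\Psi-\tilde\Delta$, are at most $G$. Put
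$$W_G=(\|G_{bc}\|_F^2)_{b,c},\qquad T_1=\operatorname{tr}(AGAG),\qquad T_2=\operatorname{tr}(wW_GwW_G).$$
Condition for the moment on batches 1 to 3. By (S.1), $\operatorname{Cov}(\operatorname{vec}\hat\Delta)\preceq(2K/n)\,G\otimes G$. Let $\mathcal W$ be the diagonal matrix that represents the map $Z\mapsto w\odot Z$. Expanding in coordinates,
$$\operatorname{tr}\{\mathcal W(G\otimes G)\mathcal W(G\otimes G)\}=\sum_{b,c,b',c'}w_{bc}w_{b'c'}\|G_{bb'}\|_F^2\|G_{cc'}\|_F^2=T_2 .$$
It follows that
$$\mathrm E\operatorname{tr}(\hat AG\hat AG)\le T_1+\frac{2KT_2}n,\qquad\operatorname{Var}\langle\hat A,\tilde\Delta\rangle=\operatorname{Var}\langle\hat\Delta,A\rangle\le\frac{2KT_1}n .$$
Given also batch 4, $\xi_t$ has mean $\langle\hat A,\tilde\Delta\rangle$ and variance at most $2K\operatorname{tr}(\hat AG\hat AG)$, while $\mathrm E\zeta_t^2\le\operatorname{tr}(\hat AG\hat AG)$. Since $\mathrm E_1\mu^2\lesssim d^4$ by (S.4),
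$$\mathrm E_1(\bar\xi-\mu)^2+\frac{\mathrm E_1\hat V^2}{n^2}\lesssim\frac{d^4+\mathrm E_1T_1}n+\frac{\mathrm E_1T_2}{n^2}. \tag{S.5}$$

*The first trace.* Let $z$ be a column of $\tilde\Delta$ whose index lies in block $c$. The corresponding column $z'$ of $A$ has parts $w_{bc}z_b$. By (3.1) and the Cauchy–Schwarz inequality,
$$\|\Psi^{1/2}z'\|\le(6a\Lambda)^{1/2}\sum_b|w_{bc}|\,\|z_b\|\le(6a\Lambda)^{1/2}\|MLe_c\|\,\|z\| .$$
Thus (3.2) gives $\mathrm E_1\operatorname{tr}(A\Psi A)\lesssim s\Lambda d^2$. It also gives $\mathrm E_1\|A\|_F^2\lesssim d^2$. Expanding $G=\Psi+H$ and using $\|H\|\le d$,
$$T_1\le(\lambda+2d)\operatorname{tr}(A\Psi A)+d^2\|A\|_F^2 .$$
Since $2s\Lambda d^3\le s^2\Lambda^2d^2+d^4$ and $s\Lambda\le\lambda$, we obtain
$$\mathrm E_1T_1\lesssim s\Lambda\lambda d^2+d^4. \tag{S.6}$$

*The second trace.* Write $W_G=X+Y$, where
$$X_{bc}=W_{bc}+2\langle\Psi_{bc},H_{bc}\rangle,\qquad Y_{bc}=\|H_{bc}\|_F^2 .$$
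Both matrices are determined by batch 1, and $\|X-W\|_F^2\le4W_*d^2$. The matrix $Y$ is positive semidefinite, with nonnegative entries that sum to at most $d^2$. Hence
$$T_2\le s^2\|LXL\|_F^2+2\|LXL\|_F\operatorname{tr}(MLYLM)+\operatorname{tr}(wYwY).$$
The last two traces are
$$\operatorname{tr}(MLYLM)=\sum_{b,c}Y_{bc}(MLe_b)^\top MLe_c,\qquad\operatorname{tr}(wYwY)=\sum_{b,c,b',c'}Y_{bb'}Y_{cc'}w_{bc}w_{b'c'} .$$
By (3.2), the first has $L^2$ norm $\lesssim sd^2$, and the second has expectation $\lesssim d^4$. So $\mathrm E_1T_2\lesssim s^2\,\mathrm E_1\|LXL\|_F^2+d^4$. Next, $s\le N$ gives
$$s^2W_*d^2\lesssim s^4\Lambda^2k^2+d^4\le s^3\Lambda^2k^2N+d^4 .$$
Together with (3.3), this yields
$$\mathrm E_1T_2\lesssim s^2\Lambda^2k^2\Big(sN+\frac{N^2}{m^2}\Big)+d^4. \tag{S.7}$$

*Conclusion.* By (S.5)–(S.7), (3.4) and $n_2\ge C_0x^2$, for $C_0\ge1$,
$$\mathrm E_1\Big(|\bar\xi-\mu|+\frac{x\hat V}n\Big)^2\lesssim x^2\Big\{\frac{d^4}n+\frac{s\Lambda\lambda d^2}n+\frac{s^2\Lambda^2k^2}{n^2}\Big(sN+\frac{N^2}{m^2}\Big)\Big\}\lesssim\frac{S_M^2}{C_0}.$$
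For large $C_0$, the quantity in parentheses on the left is below $S_M/8$ with conditional probability at least $1-\varepsilon/2$. When also $\mu\ge S_M/8$, we have $\bar\xi>x\hat V/n$, and hence $R>x$. ∎

### S6. Least favorable priors

**Lemma 1.** *Let $\eta\in(0,1)$, and split $\mathbb R^{2\ell N}$ into $N$ consecutive blocks of size $2\ell$. There is $c_\eta>0$ such that, whenever*
$$0<\delta^2\le c_\eta\max\Big\{\frac1{n_2\sqrt N},\ \frac1{n_2(n_1+\ell+\log N)}\Big\}, \tag{S.8}$$
*there are priors $\pi_0,\pi_1$ on pairs of centered Gaussian laws with the following properties.*

(a) *Under $\pi_0$, $\Delta=0$. Under $\pi_1$, $\Delta$ is block diagonal with blocks $\delta\begin{pmatrix}0&O_b\\O_b^\top&0\end{pmatrix}$, where the $O_b$ are orthogonal. In particular, $\|\Delta\|_F^2=2\ell N\delta^2$.*

(b) *Under both priors, every principal submatrix of $\Sigma_1$ or $\Sigma_2$ formed by at most three consecutive blocks has norm at most $1$.*

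(c) *The two marginal laws of the data are within $\eta$ in total variation.*

*Proof.* Take $\delta>0$. We treat the two terms of (S.8) separately.

*First term.* Let $\Sigma_1=I/2$ and $\Sigma_2=\Sigma_1-\Delta$, with independent Haar distributed $O_b$ under $\pi_1$. Property (b) holds for $\delta<1/2$. Let $\Delta'$ be an independent copy of $\Delta$. A Gaussian integration shows that the chi-square divergence between the marginal laws satisfies
$$1+\chi^2=\mathrm E\det(I-4\Delta\Delta')^{-n_2/2}. \tag{S.9}$$
This equals $\{\mathrm E\det(I_\ell-4\delta^2O)^{-n_2}\}^N$, with $O$ Haar distributed.

We use two classical facts (Weyl (1939)). By Molien's formula, the coefficient of $t^j$ in $\mathrm E\det(I_\ell-tO)^{-n_2}$ is the dimension of the space of homogeneous polynomials of degree $j$ in $n_2$ vectors of $\mathbb R^\ell$ that are invariant under the orthogonal group. By the first fundamental theorem for that group, every such polynomial is a polynomial in the $n_2(n_2+1)/2$ inner products. Hence, when $16\delta^4\le1/2$,
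$$1+\chi^2\le(1-16\delta^4)^{-Nn_2(n_2+1)/2}\le\exp(32\delta^4Nn_2^2). \tag{S.10}$$
This gives (c) for small $c_\eta$.

*Second term.* Take $O_b=I$. After an orthogonal change of basis within each block, $\Delta$ equals $\delta I$ on one group of $\ell N$ coordinates and $-\delta I$ on the other. Let
$$r=\lceil C_1(n_1+\ell+\log N)\rceil,\qquad C_1\ge16 .$$
Make the two groups independent. On each group let
$$\Sigma_1=\frac1{11}\Big(I+\frac{\Gamma\Gamma^\top}r\Big),\qquad\Sigma_2=\Sigma_1-\Delta,$$
where $\Gamma$ is an $\ell N\times r$ standard Gaussian matrix, drawn independently for the two groups. We may assume $11\delta\le1$.

A standard Gaussian matrix with $r$ columns and at most $r$ rows has norm above $3\sqrt r$ with probability at most $e^{-r/2}$. So (b) fails with probability at most $2Ne^{-r/2}$, which is at most $\eta/4$ for a suitable $C_1$. Conditioning the priors on (b) changes each marginal law by at most $\eta/4$. It therefore suffices to bound the distance by $\eta/2$ before conditioning.

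Arrange the data of one group as an $\ell N\times(n_1+n_2)$ matrix. Multiplied by $\sqrt{11}$, it is $\Gamma Z/\sqrt r$ plus independent Gaussian noise, where $Z$ is an $r\times(n_1+n_2)$ standard Gaussian matrix. Condition on $Z$ and integrate out $\Gamma$. The rows are then i.i.d. centered Gaussian vectors, with covariance
$$I+\Theta/r\ \text{ under }\pi_0,\qquad I+(\Theta\mp11r\delta J)/r\ \text{ under }\pi_1 .$$
Here $\Theta=Z^\top Z$ is a Wishart matrix and $J=\operatorname{diag}(0_{n_1},I_{n_2})$. The two laws of the data thus arise by applying one Markov kernel to $\Theta$ and to a translate of $\Theta$.

Put $\nu=r-n_1-n_2$, so that $\nu\ge r/2+3$ and $\nu\ge n_2$. The Wishart density $f$ is proportional to $(\det\Theta)^{(\nu-1)/2}e^{-\operatorname{tr}\Theta/2}$. Extended by zero, it is continuously differentiable on the symmetric matrices. Its logarithmic derivative in the direction $J$ is
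$$\Xi=\tfrac12\{(\nu-1)\operatorname{tr}(J\Theta^{-1})-n_2\}.$$
The inverse Wishart moments (von Rosen (1988)) are $\mathrm E\Theta^{-1}=I/(\nu-1)$ and
$$\operatorname{Cov}\{(\Theta^{-1})_{ii},(\Theta^{-1})_{jj}\}=\frac{2+2(\nu-1)\mathrm I(i=j)}{\nu(\nu-1)^2(\nu-3)} .$$
Consequently,
$$\mathrm E\,\Xi^2=\frac{n_2(n_2+\nu-1)}{2\nu(\nu-3)}\le\frac{2n_2}r .$$
Integrating along the segment from $0$ to $tJ$ gives $\int|f(\Theta+tJ)-f(\Theta)|\,d\Theta\le|t|\,\mathrm E|\Xi|$. Take $|t|=11r\delta$ and add the contributions of the two groups. The total variation distance is at most $11\delta(2rn_2)^{1/2}$, which is at most $\eta/2$ for small $c_\eta$. ∎

### S7. Proof of Theorem 3

*Upper bounds.* Take $x=\{2\log(4/\alpha)\}^{1/2}$ and $\varepsilon=\alpha$. For large $n_0$, Theorem 1 gives size at most $\alpha$. Since $s\Lambda\le k\sqrt{sN}$, the right side of (3.4) is of order
$$\frac{s\Lambda k}{n_2}\Big(\sqrt{sN}+\frac N{n_1}\Big).$$

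For (i), keep only the coordinates that occur in a pair $(j,j+q)$. There are at most $2(p-q)$ of them. This leaves $S(\{q\})$ unchanged and does not increase $\|\Delta\|_F$. Use singleton blocks and $s=2$.

For (ii), use $N=\lceil p/k\rceil$ consecutive blocks of length $k$, the last possibly shorter. Take $M_{bc}=\mathrm I(|b-c|\le1)$ and $s=\min(3,N)$. Then $S_M\ge S(\mathcal Q)$.

For (iii), use singleton blocks and $M_{ij}=\mathrm I(|i-j|\in\mathcal Q)$. Each row has at most $\min(2|\mathcal Q|,p)$ ones.

*Lower bounds.* Apply Lemma 1 with $\eta=1/2-\alpha$ and equality in (S.8). As $\eta<1-2\alpha$, no test can have both error probabilities at most $\alpha$. Unused coordinates are filled with independent $N(0,1/2)$ variables. In every case $\Delta$ is supported on $\mathcal Q$, and (b) implies (C2).

For (i) with $q\ge1$, the $p-q$ pairs $(j,j+q)$ form disjoint paths. They therefore contain $N\ge(p-q)/2$ disjoint pairs. Use these as the blocks, with $\ell=1$. For $q=0$, take $\ell=1$ and $N=\lfloor p/2\rfloor$, and rotate each block by $45$ degrees, which makes $\Delta$ diagonal. Since $\log p\le n_1$, the value $2N\delta^2$ has the required order.

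For (ii), the case $k=1$ is covered by (i). For $k\ge2$, put
$$t=\lfloor\min(\Lambda,k/2)\rfloor,\qquad\ell=\lfloor k/(2t)\rfloor,\qquad N=\lfloor p/(2\ell t)\rfloor .$$
Then $t\asymp\Lambda$, $k/2<2\ell t\le k$, $N\asymp p/k$ and $\ell\lesssim n_1$. Repeat each coordinate of the construction in Lemma 1 consecutively $t$ times.

The new difference matrix is supported on lags below $k$. Any $k$ consecutive coordinates meet at most three blocks, so their covariance matrix has norm at most $t\le\Lambda$. Finally,
$$\|\Delta\|_F^2=2t^2\ell N\delta^2\asymp\Lambda p\,\delta^2\asymp\Lambda\Big(\frac{\sqrt{pk}}{n_2}+\frac p{n_1n_2}\Big).$$

For (iii), use (ii) with $\Lambda=k=s$. ∎

### S8. Proof of Corollary 1

Let $k_1=(n_2\sqrt p)^{2/(2\beta+1)}$, $k_2=(n_1n_2)^{1/\beta}$ and $k=\lfloor\min(k_1,k_2)\rfloor$. The condition $n_2\le p^\beta$ gives $k\le p$. The asserted rate is of order $k^{1-\beta}$. By Theorem 3(ii) with $\theta=1/2$,
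$$\rho^*(k,k)\asymp pk^{1-\beta}\big\{(k/k_1)^{\beta+1/2}+(k/k_2)^\beta\big\}\asymp pk^{1-\beta}.$$
The lags $q\ge k$ contribute $O(pk^{1-\beta})$ to $\|\Delta\|_F^2$. So if $\|\Delta\|_F^2\ge Cpk^{1-\beta}$ with $C$ large, at least half of it lies at lags below $k$. The upper bound follows.

For the lower bound, use the construction of S7 with $\Lambda=k$. It has $\ell=1$, so every nonzero entry of $\Delta$ has modulus $\delta$, and the right side of (S.8) is of order $k^{-\beta}$. Take $\delta^2=ck^{-\beta}$ with $c\le1$ small. Then $S_q\le(p-q)q^{-\beta}$ for all $q\ge1$, and $\|\Delta\|_F^2\asymp pk^{1-\beta}$. ∎

### S9. Proof of Theorem 4

By Theorem 1 and a union bound, (3.5) has size at most
$$\alpha/2+p\exp[-n/\{8(K+1)^2\}]\le\alpha$$
when $C$ is large. For the power, apply Theorem 2 at a lag that maximizes $S(\{q\})$, with $x^2=2\log(4p/\alpha)$.

The term $p/(n_1n_2)$ in the lower bound follows from Theorem 3(i) with $q=0$. For the other term, let $N=\lfloor p/4\rfloor$ and $\Sigma_1=I/2$. Draw $q$ uniformly from $\{N,\dots,2N-1\}$. Give $\Delta$ independent symmetric signs $\pm\delta$ at the positions $(j,j+q)$, $j\le N$, the same values at their transposes, and zeros elsewhere.

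Splitting the coordinates after the first $N$, we can write $\Delta=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. For an independent copy with lag $q'$,
$$\det(I-4\Delta\Delta')=\det(I-4AA'^\top)^2 .$$
If $q\ne q'$, the matrix $AA'^\top$ is strictly triangular, and the determinant is $1$. If $q=q'$, the bound (S.10) applies with $\ell=1$. Choose $32\delta^4Nn_2^2=c\log(eN)$ with $c\le1$. By (S.9),
$$\chi^2\le\frac{(eN)^c-1}N\le ec .$$
This is small for small $c$, while $\|\Delta\|_F^2=2N\delta^2\asymp\sqrt{p\log p}/n_2$. ∎

### S10. Proof of Proposition 3

Let $t=(c/n_2)^{1/2}\le1/2$.

For (i), let $J=I$ if $q=0$. Otherwise let $J$ be the adjacency matrix of the disjoint pairs chosen in S7. Then $\|J\|=1$ and $\|J\|_F^2\ge p-q$. Mix $N\{0,(I+J)/2\}$ and $N\{0,(I-J)/2\}$, with equal weights in population 1 and weights $1/2+t$ and $1/2-t$ in population 2. Then $\Sigma_1=I/2$ and $\Delta=-tJ$.

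For (ii), let all coordinates equal one centered Gaussian variable, with variance $1$ in population 1 and $1-t$ in population 2.

In both cases $S(\{q\})\ge(p-q)t^2$. The Kullback–Leibler divergence of population 2 from population 1 is at most $4t^2$ per observation. By Pinsker's inequality, the law of the data is within $\sqrt{2c}$ in total variation of a null law. Taking $c$ small completes the proof. ∎
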